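\documentclass[reprint,amsmath,amssymb,aps,onecolumn]{revtex4-1}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Ising models with deterministic couplings under strong site dilution:\\ a spectral criterion for Gaussian universality at all temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Y$ be a deterministic symmetric matrix whose rows have norm at most one. We keep a random fraction $\alpha\to0$ of its sites, with the number of kept sites diverging, and divide the couplings by $\sqrt\alpha$. We prove that if $\max|Y_{xy}|\ll\sqrt\alpha\ll1/\|Y\|$, the resulting Ising model has asymptotically the same free energy, at every temperature including zero, as the spin glass with independent Gaussian couplings of the same magnitudes. If in addition the squared entries of $Y$ are evenly spread, the limit is the Parisi formula of the Sherrington--Kirkpatrick (SK) model. In that case Bolthausen's iteration for the Thouless--Anderson--Palmer (TAP) equations computes the true magnetizations, in a nonzero field, throughout the interior of the region where the SK overlap concentrates exponentially. For vertex-transitive $Y$, the spectral condition is also necessary for the equivalence to hold in all external fields. As an application, random induced subgraphs of Paley and Ramanujan graphs, with vanishing vertex fraction and diverging mean degree, have maximum cut given by the Parisi constant.
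\end{abstract}

\maketitle

\section{Introduction}
In a dilute magnetic alloy, the interaction between two magnetic atoms is a fixed oscillating function of their positions, and only the positions are random. Spin glass theory rests on another kind of disorder. Following Edwards and Anderson \cite{EA}, one draws every coupling independently. The mean field version is the SK model \cite{SK}, which is described by the Parisi formula \cite{Parisi} and the TAP equations \cite{TAP}. A similar gap occurs in inference and optimization, where the theory assumes independent or rotation invariant matrices and the matrices in use are structured.

\c{C}akmak and Opper \cite{CO} made two observations that bear on this gap. First, if a rotation invariant matrix is cut down to a fraction $\alpha$ of its rows and columns and divided by $\sqrt\alpha$, its spectrum tends to the semicircle law as $\alpha\to0$. In this sense the SK model is a universal small-$\alpha$ limit. Second, their theory of the TAP iteration also fitted simulations on a Hadamard model, which is far from rotation invariant. Together these suggest a question. Is the SK model the small-$\alpha$ limit of a \emph{given} matrix, for the thermodynamics as well as the spectrum?

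Existing universality results do not answer it. For general temperatures, the SK free energy has been derived for independent couplings \cite{CH,Chatterjee} and for random graphs \cite{DMS}. Rotation invariant models have been solved at high temperature \cite{FW,FLS,FMWW} and, in a recent preprint, at all temperatures \cite{OpenAI}; see also \cite{MR} for free energies under a spectral condition. For nearly deterministic matrices there is a well developed universality theory of iterative algorithms and convex problems \cite{DLS,WZF,DSL,GJKP}. The spectra of random submatrices of Paley and similar matrices are also understood \cite{GH,MMP,Kunisky}. However, spectra and iterations do not see crystalline states. The Hadamard model of \cite{CO} has $\pm1$ eigenvectors and so attains the spectral bound on the energy, which its rotation invariant counterpart does not (compare \cite{MPR}). A theorem about low temperatures has to exclude all hidden states of this kind.

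In this paper we show that site dilution does so, under a spectral condition. The theorem requires a diverging number of small couplings per spin, and a fraction $\alpha\to0$ of kept sites with $\alpha\|Y\|^2\to0$. Under these conditions site disorder is equivalent to independent Gaussian bond disorder, for every energy that is a sum of Lipschitz functions of the local fields. If $\|Y\|$ is bounded, $\alpha$ may vanish arbitrarily slowly. The $N$ spins then carry only about $N\ln(1/\alpha)$ bits of disorder, in place of $N^2/2$ independent couplings. To our knowledge the Parisi formula has not been derived before for submatrices of a general deterministic matrix.

The proof replaces one site at a time, in the manner of Lindeberg \cite{Chatterjee}. The use of approximately Gaussian projections in such replacements follows Hu and Lu \cite{HL} and Montanari and Saeed \cite{MS}, who treat matrices with independent rows. The main new step shows that the cavity field is Gaussian \emph{simultaneously for all} spin configurations. For a single configuration, central limit theorems of this type are classical \cite{Hall,deJong}, and uniform statements about random sets of characters go back to Bourgain \cite{Bourgain}. Our argument combines McLeish's product \cite{McLeish} with a rejection rule whose failure probability is smaller than any exponential. We also adapt a cut norm estimate of Rudelson and Vershynin \cite{RV}. The necessity proof uses an argument of Conlon and Zhao \cite{CZ}.

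The paper is organized as follows. Section~\ref{model} defines the models and Section~\ref{free} states the results on the free energy. Section~\ref{ex} gives examples. Section~\ref{tap} treats the TAP equations. Section~\ref{cav} presents the two lemmas behind the results, and Section~\ref{sum} gives a summary and outlook. All proofs are in the Appendix.

\section{Ising models with site disorder}\label{model}
We consider spins $s\in\{-1,1\}^N$ with Gibbs distribution
\begin{equation}
p(s\vert J)\doteq\frac1{Z(J)}\exp\Big(\frac\beta2s^\top Js+h\sum_is_i\Big).\label{gibbs}
\end{equation}
Each spin has a label $x_i$. The labels are drawn independently from a standard probability space $(\mathcal X,\pi)$, and the couplings are
\begin{equation}
J_{ij}\doteq k(x_i,x_j)\quad(i\ne j),\qquad J_{ii}\doteq0,\label{J}
\end{equation}
for a deterministic symmetric kernel $k$. The space and the kernel may depend on $N$, and limits are taken along any sequence with $N\to\infty$.

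For a kernel $\kappa$, let $\|\kappa\|_\op$ be its operator norm on $L^2(\pi)$ and $\|\kappa\|_2$ its norm in $L^2(\pi\otimes\pi)$. Its cut norm is
\[
\|\kappa\|_\square\doteq\sup_{|u|,|u'|\le1}\iint u(x)\kappa(x,y)u'(y)\,\pi(\dd x)\pi(\dd y)\le\|\kappa\|_\op .
\]
For vectors and matrices, $\|\cdot\|$ is the Euclidean norm and the operator norm. We use the conditions
\begin{align}
&\sup_xN\int k(x,y)^2\,\pi(\dd y)\le1,\tag{C1}\\
&\sup_xN\int k(x,y)^2\,1\{|k(x,y)|>\eta\}\,\pi(\dd y)\to0\quad\text{for every }\eta>0,\tag{C2}\\
&N\|k\|_\op\to0,\tag{C3}\\
&\|Nk^2-1\|_\square\to0.\tag{C4}
\end{align}
Here $k^2$ is the pointwise square. Condition (C1) fixes the energy scale, (C2) is Lindeberg's condition, and (C3) is the spectral criterion. Condition (C4) says that the strength of the couplings is evenly spread. It is needed only to identify the limit with the SK model.

The two models with bond disorder that we compare with are
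\begin{equation}
G_{ij}\doteq|k(x_i,x_j)|\,g_{ij},\qquad W_{ij}\doteq g_{ij}/\sqrt N .\label{GW}
\end{equation}
The $g_{ij}=g_{ji}$, $i<j$, are independent standard Gaussians, independent of the labels, and $g_{ii}=0$. Thus $G$ is of Edwards--Anderson type and $W$ is the SK matrix.

\subsection{Motivation: Diluting a deterministic matrix}\label{dil}
Let $Y$ be a symmetric $L\times L$ matrix whose rows have norm at most one, and let $N=\alpha L$. Take $\pi$ uniform on $\{1,\dots,L\}$ and $k(x,y)=Y_{xy}/\sqrt\alpha$. Then (C1) holds, and (C2), (C3), (C4) follow respectively from
\begin{equation}
\frac{\max|Y_{xy}|}{\sqrt\alpha}\to0,\qquad\sqrt\alpha\,\|Y\|\to0,\qquad\Big\|Y\circ Y-\frac1L\one\one^\top\Big\|\to0,\label{Ycond}
\end{equation}
where $\circ$ is the entrywise product. By the \emph{diluted matrix model} we mean \eqref{J} and \eqref{GW} with labels drawn \emph{without} replacement. Up to its diagonal, $\sqrt\alpha J$ is then a random principal submatrix of $Y$.

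\subsection{General energy functions}
To treat constraints, replicas and algorithms together, we allow more general energies than \eqref{gibbs}.
\begin{definition}
A test model of order $r$ consists of the following deterministic, measurable data: a finite nonzero measure $\nu$ on a space $\Sigma$; maps $v:\Sigma\to[-1,1]^{N\times r}$ and $f:\mathcal X\to[-1,1]^r$; and functions $\psi_i(\sigma,z,y)$, $i\le N$, which are $r$-Lipschitz in $(z,y)\in\RR^r\times\RR^r$ and vanish at $z=y=0$. Its free energy is
\begin{equation}
F(J)\doteq\frac1N\ln\int\exp\Big(\sum_{i=1}^N\psi_i\big(\sigma,f(x_i),(Jv(\sigma))_i\big)\Big)\nu(\dd\sigma),
\end{equation}
where $(\cdot)_i$ denotes the $i$th row.
\end{definition}
Terms that depend on $\sigma$ alone, including hard constraints, are absorbed into $\nu$. The model \eqref{gibbs} has $\sigma=v=s$ and $\psi_i=\beta s_iy/2$. The map $f$ allows external fields that depend on the position of a site.

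\section{Free energy in the thermodynamic limit}\label{free}
\begin{theorem}\label{main}
Assume (C1)--(C3). For every fixed $r$ and every sequence of test models of order $r$,
\begin{equation}
\E\,\big|F(J)-\E F(G)\big|\to0.\label{resG}
\end{equation}
If (C4) also holds, then
\begin{equation}
\E\,\big|F(J)-\E F(W)\big|\to0.\label{resW}
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{pmain}. Let $\mathcal P(\beta,h)$ be the limiting SK free energy, which is given by the Parisi formula \cite{Parisi}, and let $P_*\approx0.7632$ be the limiting SK ground state energy. Under (C1)--(C4) we obtain, in mean and for all $\beta$ and $h$,
\begin{equation}
\frac1N\ln Z(J)\to\mathcal P(\beta,h),\qquad\frac1{2N}\max_ss^\top Js\to P_*.\label{parisi}
\end{equation}
The second limit follows from the first, because at $h=0$ the quantity $(\beta N)^{-1}\ln Z$ is within $(\ln2)/\beta$ of the maximum. The same argument transfers the maximum over any deterministic set of spin configurations.

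For matrices with a transitive symmetry, the spectral criterion is exact.
\begin{theorem}\label{matrix}
Consider the diluted matrix model with $N\to\infty$, $\alpha\to0$ and $\max|Y_{xy}|/\sqrt\alpha\to0$.
\begin{enumerate}
\item[(i)] If $\sqrt\alpha\|Y\|\to0$, then \eqref{resG} holds. If the last condition in \eqref{Ycond} holds too, then so do \eqref{resW} and \eqref{parisi}.
\item[(ii)] Suppose that $Y$ is invariant under a group of permutations acting transitively on the sites. If \eqref{resG} holds for all sequences of test models of bounded order, then $\sqrt\alpha\|Y\|\to0$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{pmatrix}. Part (ii) uses only Ising models with couplings $\pm J$ in position-dependent fields. It applies to every translation invariant interaction on a periodic lattice, where $\|Y\|$ is the largest modulus of the Fourier transform of the interaction.

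Since the sequences are arbitrary, part (i) includes the order of limits used in \cite{CO}, in which first $L\to\infty$ and then $\alpha\to0$.

\section{Examples}\label{ex}
\subsection{Cuts in pseudorandom and geometric graphs}
Dembo, Montanari and Sen \cite{DMS} showed that $P_*$ governs the extremal cuts of Erd\H os--R\'enyi and random regular graphs of large degree. The same formula holds in the following two cases, where the edges are deterministic functions of the vertices.
\begin{corollary}\label{cuts}
Let a graph on an even number $N$ of vertices, with edge set $E$, be produced in one of two ways.
\begin{enumerate}
\item[(a)] Take a $d$-regular graph on $L$ vertices whose adjacency eigenvalues, apart from the top one, have modulus at most $\lambda$. Put $p=d/L$ and keep a uniformly random set of $N=\alpha L$ vertices. Assume $\alpha\lambda^2/d\to0$.
\item[(b)] Take $N$ independent uniform points on the unit sphere of $\RR^n$. Join two points when their inner product exceeds the threshold that gives edge probability $p$. Assume $n/N\to\infty$.
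\end{enumerate}
Assume $p\le1/2$ and $Np\to\infty$. Then the maximum cut and the maximum bisection (upper sign) and the minimum bisection (lower sign) equal
\begin{equation}
\frac{|E|}2\pm\big(P_*+o(1)\big)\frac N2\sqrt{Np(1-p)},
\end{equation}
where $o(1)$ tends to zero in mean.
\end{corollary}
The proof is in Appendix~\ref{pcuts}. If $\lambda=O(\sqrt d)$, as for non-bipartite Ramanujan graphs, case (a) covers the whole range $1/d\ll\alpha\ll1$. For Paley graphs it covers all $1\ll N\ll L$. In case (b) with fixed $p$, the graph can be distinguished from an Erd\H os--R\'enyi graph as long as $n\ll N^3$ \cite{BDER}. The extremal cuts thus agree long before the distributions do.

\subsection{The randomly-signed Hadamard model}
The model of \cite{CO} with balanced spectrum has
\[
Y_{xy}=\frac{z_xz_y}L\sum_{a}d_a(-1)^{a\cdot(x+y)},\qquad x,y,a\in\mathbb F_2^n,\quad L=2^n,
\]
where $z_x=\pm1$ and $(d_a)$ is a uniformly random balanced sign vector. Here $Y^2=I$. The eigenvalues of $Y\circ Y$ are $L^{-1}\sum_ad_ad_{a+b}$, and $b=0$ corresponds to the constant vector. For independent signs, Hoeffding's inequality bounds all entries of $Y$, and all these eigenvalues with $b\ne0$, by $C\sqrt{\ln L/L}$ outside an event of probability $1/L$. Conditioning on balance multiplies this probability by $O(\sqrt L)$.

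Hence, for a fixed typical $(d_a)$ and any $(z_x)$, the limits \eqref{parisi} hold whenever $\ln L\ll N\ll L$. The crystalline states of the undiluted model leave no trace in them.

\subsection{Models without condition (C4)}
The fully frustrated hypercube \cite{PP} has couplings $\pm1/\sqrt n$ on the edges of $\{0,1\}^n$, with $Y^2=I$. For $1/n\ll\alpha\ll1$, Theorem~\ref{matrix} makes it equivalent to the Gaussian spin glass on the same diluted hypercube.

Similarly, let $Y$ have zero diagonal blocks and off-diagonal blocks $H$ and $H^\top$, where $H$ is an orthogonal Hadamard matrix. For $1\ll N\ll L$ the diluted model is a restricted Boltzmann machine, and it is equivalent to one with independent Gaussian weights.

\section{Iterative solution of the TAP equations}\label{tap}
Let $\beta,h>0$, and let $q$ be the solution of $q=\E\tanh^2(h+\beta\sqrt q\,u)$ with $u$ standard Gaussian. Bolthausen's iteration \cite{Bolthausen} starts from $m(0)=0$ and $m(1)=\sqrt q\,\one$, and proceeds by
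\begin{equation}
m(t+1)=\tanh\big(h+\beta Jm(t)-\beta^2(1-q)\,m(t-1)\big).\label{iter}
\end{equation}
We write $\langle\cdot\rangle$ for the Gibbs average over independent replicas $s^1,s^2$. Let $\mathcal R$ be the interior of the set of $(\beta,h)\in(0,\infty)^2$ at which the \emph{SK model} satisfies
\begin{equation}
\limsup_{N\to\infty}\frac1N\ln\E\big\langle1\{|s^1\cdot s^2/N-q|>\delta\}\big\rangle<0\quad\text{for every }\delta>0.\label{RS}
\end{equation}
This is replica symmetry in its exponential form, and it does not refer to the kernel $k$. The region $\mathcal R$ contains all $\beta<1/2$ \cite[Section~1.4]{Tbook}. See \cite[Chapter~13]{Tbook} for its extent at lower temperatures.

\begin{theorem}\label{magn}
Assume (C1)--(C4), or consider the diluted matrix model with $N\to\infty$, $\alpha\to0$ and \eqref{Ycond}. For $(\beta,h)\in\mathcal R$, the iterates \eqref{iter} approach the magnetizations of \eqref{gibbs}:
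\begin{equation}
\lim_{t\to\infty}\limsup_{N\to\infty}\frac1N\E\,\|m(t)-\langle s\rangle\|^2=0.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{pmagn}. State evolution alone would show that the iterates approach a solution of the TAP equations. Theorem~\ref{magn} shows that this solution describes the Gibbs distribution.

\section{Gaussianity of the cavity fields}\label{cav}
We first truncate the kernel. By (C2) and (C3) there is a sequence $\epsilon=\epsilon_N\to0$ with $\epsilon^2\ge1/N$, $N\|k\|_\op\le\epsilon/2$ and $\sup_xN\int k^21\{|k|>\epsilon\}\,\dd\pi\le\epsilon^2/2$. The kernel $k'=k1\{|k|>\epsilon\}$ satisfies $\sup_xN\int|k'|\,\dd\pi\le\epsilon/2$. By the Schur test, $N\|k'\|_\op\le\epsilon/2$. Removing $k'$ preserves (C1) and (C4), and changes the entries of $J$ and $G$ by a total expected absolute amount of at most $\epsilon N$. This alters the free energies, and the quantity $T_K$ below, by $O(\epsilon)$ in mean. We may therefore assume
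\begin{equation}
|k|\le\epsilon,\qquad N\|k\|_\op\le\epsilon,\qquad N^{-1/2}\le\epsilon\le1,\qquad\epsilon\to0.\label{red}
\end{equation}

Let $S\doteq k^2$ for the comparison with $G$, and $S\doteq1/N$ for the comparison with $W$. In both cases $0\le S\le\epsilon^2$, $\sup_xN\int S\,\dd\pi\le1$ and $N\|k^2-S\|_\square\to0$. Given types $\tau\in\{0,1\}^N$, define a hybrid matrix with zero diagonal by
\begin{equation}
J^\tau_{ij}\doteq\begin{cases}k(x_i,x_j)&\text{if }\tau_i=\tau_j=1,\\ \sqrt{S(x_i,x_j)}\,g_{ij}&\text{otherwise.}\end{cases}
\end{equation}
Put $k_j\doteq k(\cdot,x_j)$ and
\begin{equation}
\phi_a\doteq\sum_ja_jk_j,\qquad V_c\doteq\sum_jc_jk_j^2.
\end{equation}
Thus $\phi_a(x)$ is the field that a configuration $a$ exerts on a new site with label $x$. By (C1), $\|V_c\|_1\le N^{-1}\sum_j|c_j|$. Products of vectors, such as $a^2$, are entrywise.

Our assumptions do not bound $\|J\|$. As a substitute we use, for a symmetric matrix $A$,
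\begin{equation}
T_K(A)\doteq\frac1N\sup_{b\in[-1,1]^N}\sum_i\big(|(Ab)_i|-K\big)_+ .
\end{equation}
Equivalently, $T_K(A)$ is the least number such that
\begin{equation}
|a^\top Ab|\le K\|a\|_1+NT_K(A)\qquad\text{for all }a,b\in[-1,1]^N.\label{TK}
\end{equation}

\begin{lemma}[A priori bounds]\label{apriori}
Assume (C1) and \eqref{red}, and let $S$ be as above.
\begin{enumerate}
\item[(a)] There is a random variable $\Gamma\ge0$ with $\E\Gamma\le20\epsilon$ such that $\|\phi_a\|_2^2\le\|a\|^2/N+\Gamma$ for all $a\in[-1,1]^N$.
\item[(b)] $\E\sup_{c\in[-1,1]^N}\|V_c-\sum_jc_jS(\cdot,x_j)\|_1\to0$.
\item[(c)] $\E T_K(J^\tau)\le20/K+18\sqrt\epsilon$ for all $\tau$ and $K>0$. Moreover, $\E T_K(G)$ and $\E T_K(W)$ are at most $20/K$ under (C1) alone.
\end{enumerate}
\end{lemma}

\begin{lemma}[Uniform central limit theorem]\label{clt}
Assume (C1) and \eqref{red}. Fix $M\ge1$ and $r$, and let $f:\mathcal X\to[-1,1]^r$. Then
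\begin{equation}
\sup_{\theta,a,c}\Big|\int e^{\ii\theta\cdot f+V_c}\big(e^{\ii\phi_a}-e^{-V_{a^2}/2}\big)\dd\pi\Big|\to0\quad\text{in probability}.\label{cf}
\end{equation}
The supremum is over $\theta\in[-M,M]^r$, $a\in[-M,M]^N$ and $c\in([-M,0]+\ii[-M,M])^N$.
\end{lemma}
Lemma~\ref{clt} says that, at a random new site, $\phi_a$ behaves as a centered Gaussian with variance $V_{a^2}$. Because it holds for all $a$ at once, it applies to samples from any Gibbs measure. The proof of Theorem~\ref{main} therefore needs no information about the low temperature phase.

\section{Summary and Outlook}\label{sum}
We have shown that site disorder is equivalent to Gaussian bond disorder at all temperatures, provided that the individual couplings are small and the spectral criterion (C3) holds. For strongly diluted vertex-transitive matrices with small couplings, the criterion is necessary as well. When the couplings are evenly spread, the SK model is the small-$\alpha$ limit of the given matrix, for the free energy, the ground state energy and, in the region $\mathcal R$, the TAP description of the magnetizations.

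Several questions remain. We give no rate of convergence. We do not treat fixed $\alpha$, where one may ask when the diluted model agrees exactly with the rotation invariant model of the same spectrum. Condition (C2) excludes interactions dominated by a few neighbors. Finally, we do not exclude outlying eigenvalues of $J$. For this reason Theorem~\ref{magn} concerns Bolthausen's iteration and not the resolvent-based iteration of \cite{CO}.

\appendix

\section{Derivation of Lemma~\ref{apriori}}
Let $(\ell_j(u))_u$, $j=1,2,\dots$, be finitely many independent real processes, let $c(u)$ be deterministic, and let $\zeta_j$ be independent uniform signs. Symmetrization and the contraction principle \cite{LT} give
\begin{equation}
\E\sup_u\Big[\sum_j\big(|\ell_j(u)|-\E|\ell_j(u)|\big)-2c(u)\Big]\le2\,\E\sup_u\Big[\sum_j\zeta_j\ell_j(u)-c(u)\Big].\label{sym}
\end{equation}
The offset is allowed because the contraction argument treats one sign at a time, with all other terms held fixed.

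Let $\kappa$ be a bounded symmetric kernel. Apply \eqref{sym} to $\ell_j(u)=(\kappa u)(x_j)$, where $u$ ranges over functions with $|u|\le1$. This gives
\begin{equation}
\E\sup_{a\in[-1,1]^N}\Big\|\sum_ja_j\kappa(\cdot,x_j)\Big\|_1=\E\sup_{|u|\le1}\sum_j|(\kappa u)(x_j)|\le N\|\kappa\|_\square+2\sqrt N\|\kappa\|_2.\label{L1}
\end{equation}
Part (b) is the case $\kappa=k^2-S$, for which $\|\kappa\|_2\le2\epsilon/\sqrt N$.

For (a), take $\kappa(x,y)=\int k(x,z)k(z,y)\pi(\dd z)$. Then $\|\kappa\|_\op\le\epsilon^2/N^2$ and $\|\kappa\|_2\le\|k\|_\op\|k\|_2\le\epsilon N^{-3/2}$. By (C1), the asserted inequality holds with
\[
\Gamma\doteq\sup_{a,b\in[-1,1]^N}\sum_{i\ne j}a_ib_j\kappa(x_i,x_j).
\]
A sum over $i\ne j$ is four times the average, over all subsets $I$ of the indices, of the sum over $i\in I$, $j\notin I$. Hence
\[
\E\Gamma\le4\max_I\,\E\sup_a\sum_{j\notin I}\Big|\sum_{i\in I}a_i\kappa(x_i,x_j)\Big|.
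\]
Condition on the labels in $I$ and apply \eqref{sym} with $c=0$. By \eqref{L1}, the conditional means contribute at most $N^2\|\kappa\|_\op+2N^{3/2}\|\kappa\|_2$. The right side of \eqref{sym} contributes
\[
2\sum_{i\in I}\E\Big|\sum_{j\notin I}\zeta_j\kappa(x_i,x_j)\Big|\le2N^{3/2}\|\kappa\|_2.
\]
Thus $\E\Gamma\le4(\epsilon^2+4\epsilon)\le20\epsilon$.

For (c), the same averaging applied to $a^\top J^\tau b-K\|a\|_1$ gives
\[
N\,\E T_K(J^\tau)\le4\max_I\,\E\sup_{a\in[-1,1]^I}\Big[\sum_{j\notin I}|\ell_j(a)|-\frac K2\|a\|_1\Big],\qquad\ell_j(a)\doteq\sum_{i\in I}a_iJ^\tau_{ij}.
\]
Given the labels in $I$, the $\ell_j$ are independent. By (a) and the bound on $\int S\,\dd\pi$, their conditional second moments are at most $\|a\|_1/N+\Gamma$. The sum of the conditional means of $|\ell_j(a)|$ is therefore at most
\[
\sqrt{N\|a\|_1}+N\sqrt\Gamma\le\frac K4\|a\|_1+\frac NK+N\sqrt\Gamma.
\]
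Now use \eqref{sym} with $c(a)=K\|a\|_1/8$. Its right side is
\[
2\sum_{i\in I}\E\Big(\Big|\sum_{j\notin I}\zeta_jJ^\tau_{ij}\Big|-\frac K8\Big)_+\le\frac{4N}K,
\]
because $(|z|-K/8)_+\le2z^2/K$ and each inner sum has second moment at most one. So $\E T_K(J^\tau)\le20/K+4\E\sqrt\Gamma$, which proves the first claim. For $\tau=0$ the term $\Gamma$ does not occur, and only (C1) is used.

\section{Derivation of Lemma~\ref{clt}}
In this appendix, constants $C$ depend only on $M$ and $r$, and $N$ is so large that $M\epsilon\le1$. Put
\[
\Omega\doteq\exp\Big(\frac{M^2}2\sum_jk_j^2\Big).
\]
By independence of the labels, (C1), and $e^z\le1+2z$ on $[0,1]$, we have $\E\|\Omega\|_2^2\le e^{2M^2}$.

Fix $\delta\in(0,1)$. Round all real parameters in $(\theta,a,c)$ to a grid of mesh $\delta$ within their ranges. Both exponentials being compared in \eqref{cf} have exponents with nonpositive real part. By Lemma~\ref{apriori}(a), the rounding therefore changes the integral by at most $C\delta\sqrt{1+\Gamma}$. There are at most $e^{C_\delta N}$ rounded triples.

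\subsection{The rejection rule}
Fix a rounded triple and a set $I$ of indices. Put $d\doteq c-a^2/2$ and
\[
u_0\doteq\exp\Big(\ii\theta\cdot f+\frac1\epsilon\sum_{j\in I}d_jk_j^2\Big).
\]
This function has modulus at most one and depends only on the labels in $I$. Start with $u=u_0$ and visit the indices $j\notin I$ in increasing order. \emph{Reject} $j$ if
\begin{equation}
|(ku)(x_j)|>\frac{\sqrt\epsilon}N\|u\|_2.\label{reject}
\end{equation}
Otherwise replace $u$ by $u\,(1+\ii a_jk_j)$.

When $j$ is visited, $x_j$ is independent of everything used so far. Since $\|ku\|_2\le\epsilon\|u\|_2/N$, Chebyshev's inequality bounds the conditional probability of \eqref{reject} by $\epsilon$. The probability of at least $\delta N$ rejections is thus at most $2^N\epsilon^{\delta N}$. Take a union bound over all rounded triples and all $I$. Outside an event of probability
\[
e^{C_\delta N}4^N\epsilon^{\delta N}\to0,
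\]
every run has fewer than $\delta N$ rejections. We work on this event and on $\{\Gamma\le1\}$, whose probability also tends to one.

Let $a'$ be $a$ with the entries in $I$ and the rejected entries set to zero. An accepted step changes $\int u\,\dd\pi$ by exactly $\ii a_j(ku)(x_j)$, and $|u|\le\Omega$ throughout. Summing over the steps,
\begin{equation}
\Big|\int u_0\Big(\prod_j(1+\ii a_j'k_j)-1\Big)\dd\pi\Big|\le M\sqrt\epsilon\,\|\Omega\|_2.\label{prod}
\end{equation}

\subsection{Comparison with the characteristic function}
Since \eqref{prod} holds for all $I$, we may choose $I$ after seeing the labels. We use Maurey's sampling argument. If each index is included independently with probability $\epsilon$, then $\E_I|I|=\epsilon N$ and
\[
\E_I\Big\|\frac1\epsilon\sum_{j\in I}d_jk_j^2-V_d\Big\|_2^2\le\frac C\epsilon\sum_j\int k_j^4\,\dd\pi\le C\epsilon.
\]
By Markov's inequality, some $I$ has $|I|\le3\epsilon N$ and $\|u_0-e^{\ii\theta\cdot f+V_d}\|_2\le C\sqrt\epsilon$.

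Put $E_a\doteq\exp(\ii\phi_a+V_{a^2}/2)$, so that $|E_a|\le\Omega$. The integral in \eqref{cf} equals
\[
\int e^{\ii\theta\cdot f+V_d}(E_a-1)\,\dd\pi .
\]
We turn it into the integral in \eqref{prod} by three replacements.

First, replacing $e^{\ii\theta\cdot f+V_d}$ by $u_0$ costs at most $C\sqrt\epsilon\|\Omega\|_2$.

Second, $|E_a-E_{a'}|\le\Omega\min(2,z_1)$ with $z_1=|\phi_{a-a'}|+V_{a^2-a'^2}$. The vector $a-a'$ has at most $(\delta+3\epsilon)N$ nonzero entries. By Lemma~\ref{apriori}(a), $\|z_1\|_1\le C(\delta+\epsilon+\Gamma)^{1/2}$.

Third, for $|y|\le1$ we have $|e^{\ii y+y^2/2}-(1+\ii y)|\le C|y|^3$, and both terms have modulus at most $e^{y^2/2}$. Telescoping gives
\[
\Big|E_{a'}-\prod_j(1+\ii a_j'k_j)\Big|\le\Omega\min(2,z_2),\qquad z_2=C\epsilon\sum_jk_j^2,\quad\|z_2\|_1\le C\epsilon.
\]

For $z\ge0$, the Cauchy--Schwarz inequality gives $\int\Omega\min(2,z)\,\dd\pi\le\|\Omega\|_2(2\|z\|_1)^{1/2}$. With probability tending to one, the supremum in \eqref{cf} is therefore at most
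\[
C\delta+C\|\Omega\|_2(\delta+\epsilon+\Gamma)^{1/4}.
\]
Here $\|\Omega\|_2$ is tight, $\Gamma\to0$ in probability, and $\delta$ is arbitrary. The lemma follows.

\section{Derivation of Theorem~\ref{main}}\label{pmain}
Convolve each $\psi_i$ in $y$ with a Gaussian of small fixed width, and subtract the value at the origin. This changes $F$ uniformly by a constant times the width. We may thus assume that the $y$-derivatives of orders one to three are bounded. Constants $C$ may depend on $r$ and the width.

We first record a stability bound. Suppose that two systems, with symmetric matrices $A$ and $A'$, have the same labels outside a set $I$ and the same couplings between sites outside $I$. Then
\[
a^\top(A-A')b=a_I^\top(A-A')b+a_{I^c}^\top(A-A')b_I .
\]
The Lipschitz property and \eqref{TK} give, for $K\ge1$,
\begin{equation}
|F(A)-F(A')|\le C\Big(\frac{K|I|}N+T_K(A)+T_K(A')\Big).\label{few}
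\end{equation}

\subsection{Adding one site}
Let the types be independent, with $\tau_i=1$ with probability $t$, and put $\varphi(t)\doteq\E F(J^\tau)$. We show that $\varphi(1)-\varphi(0)\to0$.

The cavity system at $i$ is obtained by deleting $\psi_i$ and setting row and column $i$ of $J^\tau$ to zero. It does not depend on $x_i$, $\tau_i$ or $(g_{ij})_j$. Write $\langle\cdot\rangle_i$ for its Gibbs average and $\langle\cdot\rangle$ for that of the full system. Let $\xi_i(\sigma)$ be the full exponent minus the cavity exponent, and put $\Delta_i\doteq\ln\langle e^{\xi_i}\rangle_i$. Differentiating the product law of the types,
\begin{equation}
\varphi'(t)=\frac1N\sum_i\big(\E[\Delta_i\vert\tau_i=1]-\E[\Delta_i\vert\tau_i=0]\big).\label{russo}
\end{equation}

Put $w_j\doteq J^\tau_{ij}$ and $\rho_i\doteq\sum_jw_j^2$. Given $x_i$ and the types, the $w_j$ are independent, with second moments at most $1/N$ and fourth moments at most $3\epsilon^2/N$. Hence $\E\rho_i^2\le4$ and $\E\sum_j|w_j|^3\le C\epsilon$, also conditionally on the types.

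Expanding the $\psi_j$, $j\ne i$, around the cavity fields gives
\begin{equation}
\xi_i=\psi_i\Big(\sigma,f(x_i),\sum_jw_jv_j\Big)+\sum_j(w_jA_j+w_j^2B_j)+O\Big(\sum_j|w_j|^3\Big),\label{taylor}
\end{equation}
uniformly in $\sigma$. The coefficients $A_j(\sigma)$ and $B_j(\sigma)$ are bounded by $C$ and are determined by the cavity system. If the expansion is stopped at first order, the remainder is $O(\rho_i)$. Averaging first over $x_i$ and $(g_{ij})_j$, and using Lemma~\ref{apriori}(a), we get
\begin{equation}
\E\langle\xi_i^2\rangle_i\le C.\label{cav2}
\end{equation}

Expanding instead around the fields of the full system gives
\begin{equation}
|\xi_i|\le C\big(1+\rho_i+\|(J^\tau v)_i\|+\|(J^\tau v')_i\|\big).\label{full}
\end{equation}
Here $v'(\sigma)\in[-1,1]^{N\times r}$ has rows $r^{-1}\nabla_y\psi_j$, evaluated at the full fields. It does not depend on $i$.

\subsection{Removing large values}
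Let $\xi_i^K$ be $\xi_i$ clipped to $[-K,K]$, and put $\Delta_i^K\doteq\ln\langle e^{\xi_i^K}\rangle_i$. We claim that
\begin{equation}
-\big\langle(|\xi_i|-K)_+\big\rangle_i\le\Delta_i-\Delta_i^K\le\big\langle(|\xi_i|-K)_+\big\rangle.\label{clip}
\end{equation}
The upper bound is Jensen's inequality applied to $\Delta_i^K-\Delta_i=\ln\langle e^{\xi_i^K-\xi_i}\rangle$. For the lower bound, Jensen's inequality gives
\[
\Delta_i-\Delta_i^K\ge\frac{\langle(\xi_i-\xi_i^K)e^{\xi_i^K}\rangle_i}{\langle e^{\xi_i^K}\rangle_i}.
\]
The integrand is negative only where $\xi_i<-K$, and there $e^{\xi_i^K}\le\langle e^{\xi_i^K}\rangle_i$. This proves \eqref{clip}.

By \eqref{cav2}, the left side of \eqref{clip} has mean at least $-C/K$. By \eqref{full}, for large $K$ and every $\sigma$,
\[
\frac1N\sum_i(|\xi_i|-K)_+\le C\,T_{K/C}(J^\tau)+\frac C{KN}\sum_i\rho_i^2.
\]
The average $\langle\cdot\rangle$ is the same for all $i$. Lemma~\ref{apriori}(c) therefore yields, uniformly in $t$,
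\begin{equation}
\frac1N\sum_i\E|\Delta_i-\Delta_i^K|\le C\big(K^{-1}+\sqrt\epsilon\big).\label{trunc}
\end{equation}

\subsection{Comparing the two types}
We show that for fixed $K$, uniformly in $i$ and $t$,
\begin{equation}
\E[\Delta_i^K\vert\tau_i=1]-\E[\Delta_i^K\vert\tau_i=0]\to0.\label{swap}
\end{equation}
Dropping the last term of \eqref{taylor} costs $O(\epsilon)$. The logarithm is a uniform limit of polynomials on $[e^{-K},e^K]$. So it suffices to compare the expectations of
\[
\langle e^{\xi_i^K}\rangle_i^n=\Big\langle\prod_{l\le n}e^{\xi_i^K(\sigma^l)}\Big\rangle_i
\]
for each fixed $n$. Condition on the labels and types of the other sites, on their mutual couplings, and on the replicas $\sigma^1,\dots,\sigma^n$. The product is then a bounded Lipschitz function, with constants independent of $N$, of a vector of fixed dimension,
\[
X=\Big(f(x_i),\ \sum_jw_j\mathbf A_j,\ \sum_jw_j^2\mathbf B_j\Big).
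\]
The coefficient vectors $\mathbf A_j$ and $\mathbf B_j$ are fixed by the conditioning and have entries bounded by $C$.

On a bounded set of frequencies, the characteristic function of $X$ has the form
\[
\E\exp\Big(\ii\theta\cdot f(x_i)+\ii\sum_j(a_jw_j+b_jw_j^2)\Big)
\]
with bounded $\theta,a_j,b_j$, and $a_i=b_i=0$. A Gaussian entry $w_j$ with variance $S=S(x_i,x_j)$ contributes the factor $\exp((\ii b_j-a_j^2/2)S)+O(S^{3/2})$. All factors have modulus at most one, so these errors add up to $O(\epsilon)$ after integration over $x_i$. By Lemma~\ref{apriori}(b), we may then replace $S$ by $k^2$.

Up to errors whose supremum over the coefficients tends to zero in probability, the characteristic functions are thus
\begin{align*}
\tau_i=0:&\quad\int\exp\big(\ii\theta\cdot f+V_{\ii b-a^2/2}\big)\dd\pi,\\
\tau_i=1:&\quad\int\exp\big(\ii\theta\cdot f+V_{\ii b-(1-\tau)a^2/2}+\ii\phi_{\tau a}\big)\dd\pi.
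\end{align*}
By Lemma~\ref{clt}, their difference tends to zero in probability, uniformly in $\theta,a,b$ and $\tau$.

On $\{\Gamma\le1\}$, both laws of $X$ have first moments bounded by a constant, so they lie in a fixed weakly compact family. On such a family, locally uniform closeness of characteristic functions implies closeness in the bounded Lipschitz metric. This proves \eqref{swap}.

Fix $\gamma\in(0,1/2)$. On $[\gamma,1-\gamma]$ we use \eqref{russo}, \eqref{trunc} and \eqref{swap}. Conditioning on $\tau_i$ in \eqref{trunc} costs a factor of at most $1/\gamma$. On the two end intervals we use \eqref{few} with $K=\gamma^{-1/2}$, together with Lemma~\ref{apriori}(c). The result is
\[
\limsup_{N\to\infty}|\varphi(1)-\varphi(0)|\le\frac C{\gamma K}+C\sqrt\gamma.
\]
Letting $K\to\infty$ and then $\gamma\to0$ shows that $\varphi(1)-\varphi(0)\to0$.

\subsection{Self-averaging}
Take $t=1$. The cavity partition function at $i$ does not depend on $x_i$, so the Efron--Stein inequality gives $\operatorname{Var}(NF(J))\le\sum_i\E\Delta_i^2$. By Jensen's inequality, $\langle\xi_i\rangle_i\le\Delta_i\le\langle\xi_i\rangle$. From \eqref{cav2} and \eqref{full},
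\[
\operatorname{Var}(NF(J))\le CN\big(1+\E\|J\|^2\big).
\]
Separating closed walks on four distinct sites from the others,
\[
\E\operatorname{tr}J^4\le N^4\|k\|_\op^2\|k\|_2^2+2\sum_i\E\rho_i^2\le9N.
\]
Hence $\E\|J\|^2\le3\sqrt N$ and $\operatorname{Var}F(J)\le C/\sqrt N$. Together with the convergence of the means, this proves \eqref{resG} and \eqref{resW}.

\section{Derivation of Theorem~\ref{matrix}}\label{pmatrix}
\subsection{Sampling without replacement}
Draw an infinite sequence of independent uniform labels. Among the first $N$ draws, replace each repetition by the next later draw whose value is new. By symmetry, the result is a uniform sample without replacement. The expected number of replacements is at most $\alpha N$. Attach the Gaussians $g_{ij}$ to pairs of draws, so that the Gaussian models are coupled in the same way.

More than $2N$ draws are needed only if $N$ of the first $2N$ draws are repetitions. This has probability at most $4^N(2\alpha)^N$. Otherwise the new coupling matrix is a principal submatrix of the one built from $2N$ independent labels. Lemma~\ref{apriori}(c) applies to the latter after division by $\sqrt2$. On the exceptional event we use $T_K(A)\le N^{-1}\sum|A_{ij}|$, whose second moment is $O(N)$.

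Consequently, in the diluted matrix model,
\begin{equation}
\limsup_{N\to\infty}\E T_K(G)\le\frac CK,\qquad\text{and}\qquad\limsup_{N\to\infty}\E T_K(J)\le\frac CK\quad\text{if }\sqrt\alpha\|Y\|\to0.\label{Tdil}
\end{equation}
Suppose $\sqrt\alpha\|Y\|\to0$. By \eqref{few}, the free energies for the two ways of sampling differ in mean by at most $C(K\alpha+1/K)+o(1)$. Letting $N\to\infty$ and then $K\to\infty$, part (i) follows from Theorem~\ref{main}.

\subsection{Necessity of the spectral condition}
The diagonal of $Y$ does not enter $J$ and contributes $o(1)$ to $\sqrt\alpha\|Y\|$, so we set it to zero. Let
\[
Q\doteq\max_{f\in\{-1,1\}^L}|f^\top Yf|.
\]
Choose a maximizer $f$ and a sign $\varsigma$ with $\varsigma f^\top Yf=Q$. Write $\bar f\doteq(f(x_i))_{i\le N}$, and consider the Ising model with exponent $\beta(\varsigma s^\top Js/2+K\bar f\cdot s)$. Keeping only $s=\bar f$ gives, for $N\ge2$,
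\[
\E F(J)\ge\beta\Big(K+\frac{(N-1)Q}{2L(L-1)\sqrt\alpha}\Big)\ge\beta\Big(K+\frac{\sqrt\alpha\,Q}{4L}\Big).
\]

For the Gaussian model, put $a=(s-\bar f)/2$ and $b=(s+\bar f)/2$. Then
\[
\tfrac12s^\top Gs-\tfrac12\bar f^\top G\bar f=2a^\top Gb,\qquad\bar f\cdot s=N-2\|a\|_1.
\]
Since $\E\bar f^\top G\bar f=0$, inequality \eqref{TK} gives $\E F(G)\le\ln2+\beta(K+2\E T_K(G))$. If \eqref{resG} holds, then by \eqref{Tdil}
\[
\limsup_{N\to\infty}\frac{\sqrt\alpha\,Q}{4L}\le\frac{\ln2}\beta+\frac CK
\]
for all $\beta$ and $K$. Hence $\sqrt\alpha\,Q/L\to0$.

It remains to bound $\|Y\|$ by $Q/L$, which we do as in \cite{CZ}. The form $f^\top Yf$ is affine in each coordinate, so its modulus is at most $Q$ on $[-1,1]^L$. By polarization, $|a^\top Yb|\le2Q$ for $a,b\in[-1,1]^L$.

Let $u$ be a unit eigenvector for an eigenvalue of modulus $\|Y\|$. For each site $x$, define the function $U_x(g)=u_{gx}$ on the symmetry group, equipped with its uniform probability measure. Transitivity gives $\|U_x\|_2^2=1/L$, and invariance gives
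\[
\Big|\sum_{x,y}Y_{xy}\,\E_g[U_x(g)U_y(g)]\Big|=\|Y\|.
\]
Grothendieck's inequality bounds the left side by $2K_{\rm G}Q/L$, where $K_{\rm G}$ is an absolute constant. Thus $\sqrt\alpha\|Y\|\to0$.

\section{Derivation of Corollary~\ref{cuts}}\label{pcuts}
Let $A(x,y)\in\{0,1\}$ indicate adjacency. Put $D\doteq Np(1-p)$ and $k\doteq(A-p)/\sqrt D$. Then (C1) holds with equality, and (C2) holds because $D\to\infty$.

In case (a), $N\|k\|_\op\le\alpha\lambda/\sqrt D\le\sqrt{2\alpha\lambda^2/d}\to0$. Also $\alpha\to0$, since $\lambda^2\ge d(1-p)$. In case (b), $k$ annihilates constants and commutes with rotations. Every space of nonconstant spherical harmonics has dimension at least $n$. Hence $\|k\|_\op^2\le\|k\|_2^2/n$, and $N\|k\|_\op\le\sqrt{N/n}\to0$. In both cases
\[
Nk^2-1=\frac{1-2p}{\sqrt D}\,Nk,
\]
which tends to zero in operator norm. So Theorem~\ref{matrix} or Theorem~\ref{main} gives \eqref{resW}.

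The cut defined by $s$ has size
\[
\frac{|E|}2-\frac{\sqrt D}4s^\top Js-\frac p4(\one^\top s)^2+\frac{pN}4.
\]
The last term is $o(N\sqrt D)$. The third term is nonpositive and vanishes on bisections.

By gauge symmetry, a ground state of $\pm W$ with a random overall sign is uniform on the cube. It can therefore be balanced by flipping $O(\sqrt N)$ spins on average. By \eqref{TK} and Lemma~\ref{apriori}(c), the balanced and the unconstrained maxima of $\pm s^\top Ws/(2N)$ have the same limit $P_*$. Equation \eqref{resW} transfers these limits to $J$, as explained after \eqref{parisi}. Substituting them into the formula for the cut proves the corollary.

\section{Derivation of Theorem~\ref{magn}}\label{pmagn}
Fix $t\ge2$ and $\lambda\in(0,1]$, and put
\[
\Psi(J)\doteq\frac1N\ln\Big\langle\exp\big(\lambda(s^1-m(t))\cdot(s^2-m(t))\big)\Big\rangle .
\]
Both the Gibbs average and the iterates are computed with the matrix in the argument. We have $|\Psi|\le4$, and Jensen's inequality gives
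\begin{equation}
\frac\lambda N\|\langle s\rangle-m(t)\|^2\le\Psi(J).\label{jensen}
\end{equation}

\subsection{Transfer to the SK model}
Introduce variables $z_2,\dots,z_t\in[-1,1]^N$ with the uniform probability measure, and set $z_0=m(0)$, $z_1=m(1)$. Define the residual
\[
\mathcal E(z)\doteq\frac1N\sum_{l=1}^{t-1}\big\|z_{l+1}-\tanh\big(h+\beta Jz_l-\beta^2(1-q)z_{l-1}\big)\big\|_1.
\]
For $\Lambda\ge1$, add $\lambda(s^1-z_t)\cdot(s^2-z_t)-\Lambda N\mathcal E(z)$ to the exponent of two copies of \eqref{gibbs}. This is a test model whose order does not depend on $N$. Call its free energy $F_\lambda$. Then
\[
F_\lambda-F_0=\frac1N\ln\int\big\langle e^{\lambda(s^1-z_t)\cdot(s^2-z_t)}\big\rangle P(\dd z),
\]
where $P$ is the probability measure with density proportional to $e^{-\Lambda N\mathcal E}$.

Integrating over $z_t,z_{t-1},\dots,z_2$ in turn shows that the normalizing constant of $P$ is at least $(4\Lambda)^{-Nt}$. For large $\Lambda$, this gives $P(\mathcal E>\Lambda^{-1/2})\le e^{-9N}$. The integrand lies between $e^{-4N}$ and $e^{4N}$, so this event changes $F_\lambda-F_0$ by $o(1)$.

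Let $e_l$ be the supremum of $\|z_l-m(l)\|_1/N$ over $\{\mathcal E\le\Lambda^{-1/2}\}$. Then $|F_\lambda-F_0-\Psi|\le4e_t+o(1)$. Moreover $e_0=e_1=0$, and \eqref{TK} gives, for every $K$,
\[
e_{l+1}\le\Lambda^{-1/2}+\beta\big(Ke_l+2T_K(J)\big)+\beta^2e_{l-1}.
\]
By induction on $l$, using Lemma~\ref{apriori}(c) or \eqref{Tdil}, we get $\lim_{\Lambda\to\infty}\limsup_N\E e_l=0$. The same holds with $W$ in place of $J$. Applying \eqref{resW} to $F_\lambda$ and $F_0$, and then letting $\Lambda\to\infty$, gives
\begin{equation}
\E\Psi(J)-\E\Psi(W)\to0.\label{transfer}
\end{equation}

\subsection{The bound in the SK model}
Now consider the SK model. Put $\mu\doteq\langle s\rangle$ and $\eta_t\doteq\|\mu-m(t)\|/\sqrt N$, and fix $\delta>0$. By \eqref{RS} and Markov's inequality, there is $c>0$ such that, with probability tending to one, the pairs with $|s^1\cdot s^2/N-q|>\delta$ have Gibbs mass at most $e^{-3cN}$.

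On this event, let $A$ be any set of Gibbs mass at least $e^{-cN}$, and let $\mu_A$ be its barycenter. For large $N$,
\[
|\mu_A\cdot\mu/N-q|\le\delta+2e^{-2cN}\le2\delta.
\]
Taking for $A$ the whole cube gives $\|\mu\|^2/N\le q+2\delta$. The same bound shows that $\{s:s\cdot\mu/N<q-2\delta\}$ has mass less than $e^{-cN}$. So outside a set of pairs of mass $3e^{-cN}$,
\[
(s^1-\mu)\cdot(s^2-\mu)\le7\delta N.
\]
Replacing $\mu$ by $m(t)$ adds at most $4\eta_tN$. With $\lambda=\min(1,c/4)$ we obtain $\Psi(W)\le\lambda(7\delta+4\eta_t)+(\ln4)/N$. Combine this with \eqref{jensen} and \eqref{transfer}, and let $\delta\to0$. For the model with couplings $J$, this yields
\begin{equation}
\limsup_{N\to\infty}\frac1N\E\|\langle s\rangle-m(t)\|^2\le4\limsup_{N\to\infty}\E\eta_t.\label{last}
\end{equation}

We finish with the theorem of Chen and Tang \cite{CT} for the SK model with $\beta,h>0$. It states that if
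\[
\E\big\langle(s^1\cdot s^2/N-q(\beta',h))^2\big\rangle_{\beta',h}\to0
\]
uniformly for $\beta'$ in some interval $[\beta_0,\beta]$ with $\beta_0<\beta$, then $\lim_t\lim_N\E\eta_t^2=0$. It makes no difference here whether the Onsager term contains $q$ or $\|m(t)\|^2/N$, since the latter tends to $q$ \cite{Bolthausen}.

To check the hypothesis, choose $\beta_0$ such that \eqref{RS} holds on $[\beta_0,\beta]$. This is possible because $\mathcal R$ is open. On the event $\|W\|\le3$, whose probability tends to one, changing $\beta'$ by $\gamma$ changes each Gibbs probability by a factor of at most $e^{3|\gamma|N}$. Also, $q$ is continuous in $\beta'$. For each tolerance $\delta$, concentration of the overlap therefore holds uniformly on a neighborhood of each $\beta'$, and by compactness on the whole interval. Letting $t\to\infty$ in \eqref{last} proves the theorem.

\end{document}
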